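# Show Your Hand: A Recall-Curve Law for Exact Full Reranking over Monotone Retrievers

Claude

*Autonomous unpublished manuscript*

### Abstract

A listwise reranker orders $w$ passages per call, and the user waits once per round of parallel calls. Clavié et al. showed that, under a depth model of the retriever, dealing is the best way to split candidates into groups with quotas. We ask what the best schedule of any kind costs. We assume a consistent ranker, $N$ candidates, a window $w\ge\log^2N$, and a *monotone* retriever, under which correcting an inverted pair never makes an order less likely. For every fixed $r\ge2$, we determine the expected number of calls needed to recover the full order in $r$ rounds, up to a factor $O((\log N)^{1/r})$. If relevance scores are also independent, as in the Plackett–Luce and Thurstone models, the factor is constant and only the recall curve matters:
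$$\Theta\Big(\frac Nw+\frac1{w^2}\sum_{c<N}\big(c\,(1-\mathrm{recall@}c)\big)^{1/r}\Big).$$
The lower bound holds for each retriever separately, against schedules tuned to it. The upper bound deals the list at every scale and shows one hand of each deal to all the others. A schedule that knows only the retriever's order comes within a constant factor of the $r$-round optimum if it may use one more round, which is in general necessary. For the sorted top $k$, three more rounds suffice.

## 1 Introduction

Listwise reranking hands a language model a short window of retrieved passages and asks for their order [19]. Long candidate lists therefore need a schedule. Its calls set the bill, and its rounds set the wait. BlitzRank reduces calls by reusing every implied comparison, and leaves a formal treatment of rounds to future work [1].

Clavié et al. [10] take up rounds, and point out that a schedule starts with useful information: the retriever's order. They prove that dealing by this order minimizes the passages lost to group quotas when the true top $k$ is uniform within some retriever depth. Their theorem compares splits within one kind of schedule. It leaves open how few calls any $r$-round schedule could use, and how that number falls as the retriever improves.

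Sorting theory answers this question at two extremes. Without a retriever, randomized sorting in $r$ rounds takes $\Theta(N^{1+1/r})$ pairwise comparisons [3, 4]. Gelles et al. extend the two-round case to windows [12], and Braverman et al. treat the pairwise sorted top $k$ [9]. Without a limit on rounds, the cost is governed by the entropy of the prior [2, 15] or by the logarithms of the prediction errors [6]. There are also parallel algorithms for nearly sorted lists [5]. We know of no earlier result that gives the cost at a fixed number of rounds for each member of a broad class of priors.

### 1.1 Contribution

We assume a consistent ranker, a monotone retriever, $\log^2N\le w\le N$ and a fixed $r\ge 2$.

First, we show that the cost of recovering the full order in $r$ rounds is governed by the retriever's *misses*, the number of true top-$c$ passages absent from its own top $c$ (Theorem 1). Our bounds match up to $O((\log N)^{1/r})$ in general, and up to a constant for independent scores. The lower bound allows overlapping windows, adaptivity, randomness and full knowledge of the retriever's distribution.

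Second, we give a schedule, OpenHand, that attains the upper bound. It uses a dealt hand as a set of shared pivots, and it returns the true order on every list.

Third, we show that knowing the retriever's distribution is worth at most one round for the full order, and can be worth that much. For every cutoff $k$, a schedule without this knowledge matches the best $r$-round cost, up to a constant, in $r+3$ rounds (Theorem 2).

## 2 Misses and Rounds

**Setting.** Passages are named $1,\dots,N$ by retriever rank. Passage $x$ has true rank $\pi(x)$, and rank 1 is best. A call returns the true order of at most $w$ passages. The calls of a round may overlap, and they depend only on earlier rounds and on the schedule's coins. A schedule is *exact* if it always returns $\pi$.

A retriever is a probability law $P$ for $\pi$. We write $\mathrm{OPT}_r$ for the least expected number of calls of an exact $r$-round schedule designed for $P$. Logarithms are binary, $N\ge4$, and $\log^2N\le w\le N$. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide constants that depend only on $r$ and on the fixed exponents in a statement.

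**Retrievers.** A retriever is *monotone* if, whenever $x<y$ and $\pi(x)>\pi(y)$, exchanging the true ranks of $x$ and $y$ does not decrease $P(\pi)$.

Suppose passages are ordered by independent scores whose densities satisfy $f_x(u)f_y(v)\ge f_x(v)f_y(u)$ for $x<y$ and $u>v$. Exchanging two scores shows that this retriever is monotone. This covers the Plackett–Luce and equal-variance Thurstone models. The Mallows model is also monotone, as is a uniform shuffle of the top $R$ ranks, which realizes the depth model of [10]. So is any mixture of monotone retrievers, for instance over easy and hard queries.

**Misses.** For a cut $c\in\{1,\dots,N-1\}$, let
$$\varphi_c=\#\{x>c:\pi(x)\le c\}=\#\{x\le c:\pi(x)>c\}.$$
The passages in these two sets *cross* $c$ upward and downward, respectively. With recall measured against the ranker's own top $c$, we have $\mathbb E\varphi_c=c\,(1-\mathrm{recall@}c)$. Write $\|\varphi\|_q=(\mathbb E\varphi^q)^{1/q}$ and
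$$\Psi(q)=\sum_{c=1}^{N-1}\|\varphi_c\|_q^{1/r},\qquad p=\frac1{r-1}.$$

**Theorem 1.** *Let $r\ge2$ and $\log^2N\le w\le N$, and let the retriever be monotone.*

*(a) $\mathrm{OPT}_r\gtrsim N/w+\Psi(p)/w^2$.*

*(b) $\mathrm{OPT}_r\lesssim N/w+(\log N)^{1/r}\,\Psi(p)/w^2$. Also, $\mathrm{OPT}_r\lesssim N/w+\Psi(q)/w^2$ for every fixed $q>p$.*

*(c) If, in addition, $\pi$ is the order of independent scores with densities, then*
$$\mathrm{OPT}_r=\Theta\Big(\frac Nw+\frac1{w^2}\sum_c(\mathbb E\varphi_c)^{1/r}\Big).$$

We prove (b) in §3, (a) in §4 and (c) in §5. Both bounds rely on the fact that, under a monotone retriever, few passages travel far through a stretch of the list that has few misses at both ends.

**Lemma 1.** *Let the retriever be monotone. With probability at least $1-N^{-4}$, for all cuts $a<b$, at most*
$$\frac{16\,\varphi_a\varphi_b}{b-a}+14\log N$$
*passages cross both cuts downward, and at most as many cross both upward.*

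*Proof.* Fix $a<b$, put $n=b-a$, and condition on $\varphi_a=A$ and $\varphi_b=B$. Let $m\le\min(A,B)$ count the passages that cross both cuts downward. If $n\le4\max(A,B)$, then $m\le4AB/n$ and we are done. Otherwise at least $n-A-B\ge n/2$ passages are *inner*, meaning that both their retriever rank and their true rank lie in $(a,b]$.

Fix $j\ge1$. Choose distinct passages $y_1,\dots,y_j$ that cross both cuts downward, and distinct inner passages $x_1,\dots,x_j$. As $m<n/4$, there are at least $(m)_j(n/4)^j$ choices, where $(m)_j$ is the falling factorial.

Exchange the true ranks of $y_i$ and $x_i$ for each $i$. Each pair was inverted, so the new order $\pi'$ is at least as likely as $\pi$. It still has $\varphi_a=A$ and $\varphi_b=B$. In $\pi'$, each $y_i$ crosses $a$ downward and each $x_i$ crosses $b$ downward, so $\pi'$ arises in at most $A^jB^j$ ways. Hence $\mathbb E\,(m)_j\le(4AB/n)^j$, and
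$$\Pr(m\ge2j)\le\Big(\frac{4AB}{nj}\Big)^j .$$
For $j=\lceil8AB/n+6\log N\rceil$, this is at most $N^{-6}$, and $2j$ is within the stated bound. Reversing both orders gives the upward case. A union bound over cuts and directions finishes the proof. ∎

### 2.1 OpenHand

OpenHand compares passages with shared pivots, as do randomized parallel sorting [4, 12], TDPart [16] and ListK [18]. ListK already spaces its pivots evenly in the retriever's order, as a heuristic. We use pivots at every scale, in the manner of a skip list [17], and set their density from the retriever's distribution. The following lemma turns comparisons into calls.

**Lemma 2.** *Fix a list of passages, and let each passage $y$ request at most one interval $K_y$ of that list. One round of $O(N/w+\sum_y|K_y|/w^2)$ calls compares every $y$ with all of $K_y$.*

*Proof.* Cut the list into runs of $h=\lfloor w/2\rfloor$ passages. Show each run together with the passages whose requests touch it, $h$ at a time. A request touches at most $2+|K_y|/h$ runs, so the number of calls is at most $\lceil N/h\rceil+\sum_y(2+|K_y|/h)/h$. ∎

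**The first round.** For each *scale* $t=1,2,4,\dots,2^{\lceil\log N\rceil}$, cut $\{1,\dots,N\}$ into consecutive *blocks* of $t$ ranks, the last possibly shorter. For a block $I$, let $3I$ and $5I$ be the sets of ranks within distance $t$ and $2t$ of $I$. Sums over $I$ run over all blocks of all scales, with $t$ denoting the scale of $I$. Thus $\sum_It\lesssim N\log N$.

Each block has a budget $s_I\ge3\log N$. Deal the passages of $5I$ into $H=\max(1,\lfloor t/s_I\rfloor)$ hands, sending each run of $H$ consecutive ranks to distinct hands independently and uniformly at random. The first hand is *shown*: each of its passages is compared with all of $5I$.

A shown hand has $O(s_I)$ passages. The intervals that one passage requests all contain it, so their union is an interval. By Lemma 2, the round costs
$$O\Big(\frac Nw+\frac1{w^2}\sum_It\,s_I\Big).\tag{1}$$

**Later rounds.** Call a pair *open* if the answers so far, closed under transitivity, do not order it. The *range* of $x$ is $J_x=[a_x,b_x]$, where $a_x-1$ passages are known to be better than $x$ and $N-b_x$ are known to be worse. It contains $\pi(x)$, and its size $\ell_x$ is one more than the number of open pairs at $x$.

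With $j$ rounds left, mark each passage independently with probability $\lambda_x=\ell_x^{1/j-1}$. Compare every marked passage with all passages whose ranges meet its own.

The ranges of an open pair always meet. Indeed, if $b_x<a_y$, the set known to be worse than $x$ and the set known to be better than $y$ have total size at least $N$. Neither contains $x$ or $y$, so they intersect, which orders the pair. The last round marks every passage, so OpenHand is exact.

## 3 The Cost of OpenHand

**Finishing a partial order.** The next two lemmas hold for every true order, with expectations taken over the schedule's coins.

**Lemma 3.** *From any state, the last $j$ rounds of OpenHand make $O_j\big(N/w+\sum_x\ell_x^{1/j}/w^2\big)$ calls in expectation.*

*Proof.* We first bound the current round. List the passages by increasing $a_x$. Those after $y$ whose ranges meet $J_y$ form an interval of this list. A marked $y$ requests that interval. An unmarked $y$ requests its marked members, which form an interval in the list of marked passages. By two uses of Lemma 2, it suffices to bound the sum of $\lambda_x+\lambda_y$ over pairs whose ranges meet.

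Open pairs contribute at most $\sum_x\lambda_x\ell_x=\sum_x\ell_x^{1/j}$.

If a pair is already ordered, both endpoints of the better passage's range are smaller than the corresponding endpoints of the other's. So if the two ranges meet, each contains an endpoint of the other. Charge such a pair to the passage $y$ with the longer range. Its partner $x$ has $\lambda_x\ge\lambda_y$, and $J_x$ contains $a_y$ or $b_y$.

Among the ranges that contain a given point, the $i$-th shortest has size at least $i/2$, because true ranks are distinct. The charge to $y$ is therefore at most
$$4\sum_{i\le2\ell_y}(i/2)^{1/j-1}\le8j\,\ell_y^{1/j}.$$
This bounds the current round and settles $j=1$.

For $j\ge2$, put $\gamma=1/(j-1)$ and let $\ell'_x$ be the range sizes after the round. By induction, it remains to show that $\mathbb E\sum_x(\ell_x')^\gamma\lesssim\sum_x\ell_x^{1/j}$.

Cut the true order into consecutive segments, closing each as soon as its sum of $\lambda_x$ reaches 1. Let $n_i$ be the size of segment $i$. After the round, a marked passage belongs to no open pair. So a pair from segments $i$ and $i'$ stays open only if no segment strictly between them holds a mark, which has probability at most $e^{1-|i-i'|}$. Since $\gamma\le1$,
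$$\mathbb E\sum_x(\ell'_x)^\gamma\le\sum_{i,i'}n_in_{i'}^\gamma\,e^{1-|i-i'|}\lesssim\sum_in_i^{1+\gamma}.$$
The $\lambda_x$ of a segment sum to at most 2. By convexity, $n_i^{1+\gamma}\le2\sum_x\lambda_x^{-\gamma}$, with the sum taken over that segment. Finally, $\lambda_x^{-\gamma}=\ell_x^{1/j}$. ∎

**What the shown hands leave open.** Let $\delta_x=|\pi(x)-x|$, and let
$$M_I=\#\{x:\pi(x)\in3I,\ \delta_x>t/2\}\le3t$$
count the passages that arrive near $I$ from far away.

**Lemma 4.** *For $0<\gamma\le1$, after the first round,*
$$\mathbb E\sum_x\ell_x^\gamma\lesssim N\log N+\sum_It\,(M_I/s_I)^\gamma .$$

*Proof.* For an ordered pair $(x,y)$, take the least scale $t\ge\max(\delta_x,\delta_y,|\pi(x)-\pi(y)|)$. Assign the pair to the block $I$ of that scale that contains $\pi(x)$. Let $U_I$ count the open pairs assigned to $I$. We claim that
$$\mathbb EU_I\le t\,(1+16M_I/s_I).\tag2$$

Both members of such a pair lie in $Q=\{z:\pi(z)\in3I,\ \delta_z\le t\}$, which is a subset of $5I$. If $s_I\ge t$, all of $5I$ is shown and $U_I=0$. So let $s_I<t$.

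Any $j$ given passages of $5I$ all avoid the shown hand with probability at most $e^{-j/H}\le e^{-js_I/t}$. A shown passage that lies between two members of $Q$ in the true order closes their pair. Hence, for each member of $Q$, the expected number of its open pairs within $Q$ is at most
$$2\sum_{j\ge0}e^{-js_I/t}\le4t/s_I.$$

If $M_I>t/4$, summing over the at most $t$ choices of $x$ gives (2). Suppose $M_I\le t/4$. Pairs with a member counted by $M_I$ contribute at most $8M_It/s_I$. Every other pair has $|\pi(x)-\pi(y)|>t/2$ by the minimality of $t$, so at least $t/4$ members of $Q$ lie between its two passages. Such a pair is open with probability at most $e^{-s_I/4}\le1/N$, and there are at most $tN$ of them. This proves (2).

Now split $\ell_x-1$ by scale. Subadditivity and concavity give $\sum_x\ell_x^\gamma\le N+\sum_It\,(U_I/t)^\gamma$. Jensen's inequality and (2) finish the proof. ∎

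**From distant arrivals to misses.** Let $g_t(\varphi)=\min(t,\varphi^2/t)$. Summing two geometric series gives
$$\sum_tg_t(\varphi)^\gamma\lesssim\varphi^\gamma\qquad(\gamma>0).\tag3$$

**Lemma 5.** *For a monotone retriever and $\gamma,\beta\in(0,1]$,*
$$\sum_It\,(\mathbb EM_I^\gamma)^\beta\lesssim N\log^2N+\sum_c\sum_t\big(\mathbb E\,g_t(\varphi_c)^\gamma\big)^\beta .$$

*Proof.* Scales below 8 contribute $O(N)$. For $t\ge8$, divide the cuts into consecutive groups of $t/8$. In each complete group, select a cut that minimizes $\mathbb E\,g_t(\varphi_c)^\gamma$.

A passage counted by $M_I$ crosses $t/2$ consecutive cuts next to its true rank. These contain three consecutive complete groups. So the passage crosses two selected cuts $a<b$ that are within $O(t)$ of $I$ and satisfy $b-a\ge t/8$.

On the event of Lemma 1, $O((\varphi_a^2+\varphi_b^2)/t+\log N)$ passages cross both $a$ and $b$. Together with $M_I\le3t$, this gives
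$$M_I\lesssim\log N+\sum_a g_t(\varphi_a),$$
where $a$ runs over the $O(1)$ selected cuts near $I$. The complementary event adds at most $N^{-3}$ to $\mathbb EM_I^\gamma$. Therefore
$$t\,(\mathbb EM_I^\gamma)^\beta\lesssim t\log N+\sum_at\,\big(\mathbb E\,g_t(\varphi_a)^\gamma\big)^\beta .$$
By the choice of $a$, its term is at most $8\sum_c(\mathbb E\,g_t(\varphi_c)^\gamma)^\beta$, summed over its group. Each group is near $O(1)$ blocks of scale $t$, and the lemma follows. ∎

*Proof of Theorem 1(b).* Put $\beta=1-1/r$, so that $p\beta=1/r=1-\beta$. Choose the budgets
$$s_I=\big\lceil3\log N+(\mathbb EM_I^p)^\beta\big\rceil .$$
Then $\mathbb E(M_I/s_I)^p\le(\mathbb EM_I^p)^\beta$. Combine (1), Lemma 3 with $j=r-1$, and Lemmas 4 and 5 with $\gamma=p$. As $w\ge\log^2N$,
$$\mathrm{OPT}_r\lesssim\frac Nw+\frac1{w^2}\sum_c\sum_t\big(\mathbb E\,g_t(\varphi_c)^p\big)^\beta .$$
There are $O(\log N)$ scales. Hölder's inequality and (3) thus bound the inner sum by $O((\log N)^{1/r}\|\varphi_c\|_p^{1/r})$, which is the first claim.

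For the second, we may assume $p<q\le2p$, since $\Psi$ is nondecreasing. Then $g_t(\varphi)^p\le\min(t^p,\varphi^qt^{p-q})$, and so
$$\mathbb E\,g_t(\varphi_c)^p\le\min\big(t^p,\ \|\varphi_c\|_q^q\,t^{p-q}\big).$$
The right side decays geometrically on both sides of $t=\|\varphi_c\|_q$. The inner sum is therefore $O(\|\varphi_c\|_q^{1/r})$. ∎

## 4 The Cost of Any Schedule

Counting all orders at once is not enough, since a schedule could do its comparisons in the wrong parts of the list. We therefore show that the work must be done *near each cut* that has many misses. It suffices to treat deterministic schedules, since we can condition on the coins. Fix an exact one, and let $d_j(x)$ be one plus the number of passages that share a call with $x$ in round $j$. Note that $d_1$ does not depend on $\pi$.

**Counting answers locally.** For a set $Y$ of passages, a *$Y$-class* is the set of all orders with given true ranks outside $Y$. Put
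$$W_Y(\pi)=\prod_{j=1}^r\prod_{x\in Y}d_j(x).$$
The next lemma is a local form of Boppana's argument for uniformly random orders [8], which rests on a count of acyclic orientations [14].

**Lemma 6.** *In every $Y$-class, $\sum_\pi1/W_Y(\pi)\le1$.*

*Proof.* Fix the answers before round $j$. We claim that, within the class, the answers of round $j$ are determined by one number for each $x\in Y$: how many of the passages compared with $x$ beat it.

Suppose $\pi$ and $\pi'$ share these numbers. Consider the compared pairs on which they disagree, directed from better to worse under $\pi$. This graph is acyclic, and every $x\in Y$ has equal in-degree and out-degree. If the graph has an edge, a maximal directed path through it must start and end outside $Y$. By transitivity, $\pi$ and $\pi'$ order the two ends differently, which is impossible within a class. This proves the claim.

So round $j$ has at most $\prod_{x\in Y}d_j(x)$ outcomes in the class. Choose a possible outcome uniformly at random in each round. The transcript of $\pi$ is then reached with probability at least $1/W_Y(\pi)$. By exactness, distinct orders have distinct transcripts. ∎

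**Crossings are rarely cheap.** Call $Y$ an *$m$-crossing at $c$* if it lies in $(c-256m,\,c+256m]$ and consists of $m$ passages that cross $c$ downward and $m$ that cross it upward.

**Lemma 7.** *There is an absolute constant $C$ such that, for a monotone retriever, the following holds with probability at least $1-N^{-4}$. Every $m$-crossing $Y$ with $m\ge6\log N$ has $W_Y(\pi)>(m/C)^{2m}$.*

*Proof.* We use the standard criterion for the Bruhat order [7, Theorem 2.1.5]. An order $\pi'$ can be reached from $\pi$ by exchanging inverted pairs if and only if, for all $i$ and $n$,
$$\#\{x\le i:\pi'(x)\le n\}\ \ge\ \#\{x\le i:\pi(x)\le n\}.$$

Let $Y$ be an $m$-crossing at $c$ under $\pi$. Its class contains $(m!)^2$ orders $\pi'$ in which no member of $Y$ crosses $c$. Each of them satisfies the criterion. Only members of $Y$ need to be counted, and there are three cases.

- If $i,n\le c$, the count under $\pi$ is zero.
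- If exactly one of $i,n$ is at most $c$, the count under $\pi'$ is the largest possible in the class.
- If $i,n>c$, the count equals a constant of the class plus the number of $x\in Y$ with $x>i$ and true rank beyond $n$. That number is zero under $\pi$.

By monotonicity, $P(\pi)$ is therefore at most $1/(m!)^2$ times the probability of its class. By Lemma 6, at most $(m/C)^{2m}$ orders in a class have $W_Y\le(m/C)^{2m}$. Sum over the classes and use $m!\ge(m/e)^m$. A fixed $Y$ is then an $m$-crossing at $c$ with so small a weight with probability at most $(e/C)^{2m}$.

Given $c$ and $m$, there are at most $2^{512m}$ sets $Y$. For large $C$, their probabilities add to at most $2^{-m}\le N^{-6}$. A union bound over $c$ and $m$ finishes the proof. ∎

*Proof of Theorem 1(a).* Every passage must appear in some call, so $\mathrm{OPT}_r\ge N/w$.

For $f\ge0$ on $\{1,\dots,N\}$, define
$$f^*(c)=\max_{J\ni c}\Big(\frac1{|J|}\sum_{x\in J}\sqrt{f(x)}\Big)^2,$$
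where $J$ ranges over intervals. The Hardy–Littlewood maximal inequality in $\ell^2$ [13], applied to $\sqrt f$, states that $\sum_cf^*(c)\lesssim\sum_xf(x)$. Each call adds less than $w^2$ to $\sum_{j,x}d_j(x)$, so
$$\sum_c\sum_jd_j^*(c)\lesssim N+w^2\cdot(\text{number of calls}).\tag4$$

Assume the events of Lemmas 1 and 7. We show that every cut $u$ with $\varphi_u\ge56\log N$ satisfies
$$d_1^*(u)\,d_2^*(u)\cdots d_r^*(u)\gtrsim\varphi_u.\tag5$$

Let the cut $c$ maximize $\varphi_c-|c-u|/128$, and put $\varphi=\varphi_c$ and $n=128\varphi$. Then $\varphi\ge\varphi_u$ and $|c-u|<n$. Moreover, $\varphi_{c\pm n}\le2\varphi$ whenever these cuts exist.

By Lemma 1, at most $\varphi/4+14\log N\le\varphi/2$ passages cross $c$ downward from a retriever rank at most $c-n$. The same bound holds for those crossing upward from beyond $c+n$. The remaining passages that cross $c$ therefore contain an $m$-crossing $Y$ with $m=\lceil\varphi/2\rceil$.

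An interval of length at most $256|Y|$ contains both $Y$ and $u$. Apply the inequality of arithmetic and geometric means to $\sqrt{d_j}$. It shows that the geometric mean of $d_j$ over $Y$ is at most $256^2d_j^*(u)$. Lemma 7 now gives (5).

The number $D=d_1^*(u)$ is not random, and (5) gives $\sum_{j\ge2}d_j^*(u)\gtrsim(\varphi_u/D)^p$. Let $A$ be the expectation of $\varphi_u^p$ restricted to the event on which we proved (5). Then $A\ge\mathbb E\varphi_u^p-56\log N-1$, and
$$\mathbb E\sum_jd_j^*(u)\gtrsim D+\frac A{D^p}\ge A^{1/(1+p)}\ge\|\varphi_u\|_p^{1/r}-O(\log N).$$
Summing over $u$ and using (4), we obtain $\Psi(p)\lesssim N\log N+w^2\,\mathrm{OPT}_r$. Finally, $N\log N\le Nw\le w^2\,\mathrm{OPT}_r$. ∎

## 5 Results

**Independent scores.** Here the misses are concentrated, so the moments in Theorem 1 agree.

*Proof of Theorem 1(c).* Fix $c$. For a threshold $v$, let $A(v)$ count the passages $x\le c$ that score below $v$, and let $B(v)$ count the passages $x>c$ that score above $v$. The first count is nondecreasing and the second nonincreasing. Both equal $\varphi_c$ when $v$ lies between the $c$-th and $(c+1)$-th best scores. So $\varphi_c$ lies between $A(v)$ and $B(v)$ for every $v$.

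By continuity, some fixed $v$ has $\mathbb EA(v)=\mathbb EB(v)=\mu$. Both counts are sums of independent indicators, so $\mathbb E(\varphi_c-\mu)^2\le2\mu$. Hence $\|\varphi_c\|_2\le\mu+\sqrt{2\mu}$, and $\Pr(\varphi_c\ge\mu/2)\ge1/2$ once $\mu\ge16$. It follows that $1+\|\varphi_c\|_q=\Theta(1+\mu)$ for $q=p,1,2$. Now apply (a), and (b) with $q=2$. ∎

**Rounds and retriever quality.** Suppose that, in the setting of (c), the expected misses are $O(\varphi)$ at every depth and $\Omega(\varphi)$ at a constant fraction of depths. Then
$$\mathrm{OPT}_r=\Theta\Big(\frac Nw\Big(1+\frac{\varphi^{1/r}}w\Big)\Big).$$
So $r$ rounds sort the list in $O(N/w)$ calls exactly when $\varphi=O(w^r)$. One more round is worth as much as a retriever with $w$ times fewer misses.

A uniform shuffle of the top $R$ has $\varphi_c\le R$ and $\mathbb E\varphi_c=c(R-c)/R$ for $c\le R$. Thus $\mathbb E\varphi_c^p\ge R^{p-1}\mathbb E\varphi_c\gtrsim R^p$ at the middle half of these cuts. Parts (a) and (b) give $\Theta(N/w+R^{1+1/r}/w^2)$. At $R=N$ and $r=2$, this is the rate of [12].

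**Unknown retrievers and the top $k$.** The budgets in §3 depend on $P$. We next remove this dependence and allow a cutoff. Let $\varphi^{(k)}_c$ be the misses after all passages outside the true top $k$ are deleted from the retriever's list, and put
$$F_r(k)=\frac Nw+\frac1{w^2}\sum_{c<k}\mathbb E\big[(\varphi_c^{(k)})^{1/r}\big].$$

**Theorem 2.** *Let $r\ge2$, $1\le k\le N$ and $\log^2N\le w\le N$. On every monotone retriever, any $r$-round schedule that always returns the true top $k$ in order makes $\Omega(F_r(k))$ expected calls. One schedule, which does not depend on $P$, always returns them and makes $O(F_r(k))$ expected calls on every monotone retriever. It uses $r+3$ rounds, and only $r+1$ when $k=N$.*

*Proof.* Let $k=N$ first. Since $1/r<p$, we have $\mathbb E\varphi_c^{1/r}\le\|\varphi_c\|_p^{1/r}$, so Theorem 1(a) gives the lower bound. For the upper bound, run OpenHand with $s_I=\lceil3\log N\rceil$ for every block and $r$ later rounds. Apply (1), Lemma 3 with $j=r$, Lemmas 4 and 5 with $\gamma=1/r$ and $\beta=1$, and then (3).

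For general $k$, condition on the true ranks of all passages outside the true top $k$. The order of the remaining $k$ passages is then monotone. A top-$k$ schedule sorts them exactly, with the other passages simulated. If $k\ge w$, the first case applies to this list, and averaging bounds the second term of $F_r(k)$. If $k<w$, that term is at most 1. Every passage must still appear in a call, which gives the first term.

For the upper bound, we bracket rank $k$ by sampling, following Floyd and Rivest [11]. In round one, draw $n=\lceil\sqrt{Nw}\rceil$ passages uniformly with replacement and compare all pairs. Put $\varepsilon=\sqrt{2\ln N/n}$, and take the draws in places
$$\lfloor n(k/N-\varepsilon)\rfloor\quad\text{and}\quad\lfloor n(k/N+\varepsilon)\rfloor+1$$
of the sorted sample. In round two, compare these two with every passage, which reveals their true ranks $k_1$ and $k_2$. If a place does not exist, set $k_1=0$ or $k_2=N$. By Lemma 2, both rounds cost $O(N/w)$.

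By Hoeffding's inequality and a union bound, with probability at least $1-2N^{-3}$ the fraction of draws in the true top $i$ is within $\varepsilon$ of $i/N$ for every $i$. In that case $k_1\le k\le k_2$ and
$$k_2-k_1\le4\varepsilon N+N/n+1\lesssim N^{3/4},$$
since $w\ge\log^2N$. If $k_1$ and $k_2$ fail these bounds, compare all pairs, at an expected cost of $O(1)$.

Otherwise, sort two lists in parallel in the remaining $r+1\ge3$ rounds. The passages of true rank in $(k_1,k_2]$ cost $O(N/w)$ calls, by Lemma 3 with $j=3$. The true top $k_1$ are sorted from scratch by the schedule of the first case, or by one call if $k_1\le w$.

The true ranks of the draws are uniform whatever $\pi$ is, so $(k_1,k_2)$ is independent of $\pi$. Conditioning as before, we see that the list of the top $k_1$ has a monotone law. Its expected cost is thus $O(F_r(k_1))$. Deleting passages outside the true top $c$ cannot increase the misses at $c$, so $F_r(k_1)\le F_r(k)$. ∎

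**The extra round is needed.** Let $w^r\le N$ and $t=\lfloor(Nw)^{r/(r+1)}\rfloor$. Consider the $\lfloor N/t\rfloor$ monotone retrievers that each shuffle a different block of $t$ ranks and leave the rest in place. By Theorem 1(b), each has $\mathrm{OPT}_r=O(N/w)$.

Their uniform mixture is monotone. By the calculation for a shuffle above, it has
$$\Psi(p)\gtrsim N\,(t/N)^{1-1/r}\,t^{1/r}=tN^{1/r}.$$
By Theorem 1(a), any single exact $r$-round schedule therefore pays $\Omega\big((N/w^r)^{1/(r(r+1))}\big)$ times the optimum on one of these retrievers.

Some slack in rounds is also unavoidable for the formula $F_r(k)$ at small $k$. Under a uniform order, finding the best passage in two rounds takes $\Omega(N^{4/3})$ comparisons [9]. It thus takes $\Omega(N^{4/3}/w^2)$ calls, whereas $F_2(1)=N/w$.

## 6 Conclusion

For a consistent ranker, a monotone retriever and $w\ge\log^2N$, the retriever's misses determine the cost of exact full reranking in $r$ rounds. They do so up to $O((\log N)^{1/r})$ in general, and up to a constant for independent scores. Dealing attains these bounds once a hand of each deal is shared as pivots.

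The results are asymptotic and their constants are large, so they do not compare schedules at $N=100$ and $w=20$. For a cutoff $k<N$, our bounds meet only up to three rounds. Closing that gap, deciding whether the logarithmic factor is needed, and allowing an inconsistent ranker remain open.
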